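\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\supp}{\mathsf{supp}\,}
\begin{document}

\title{Consensus at every confidence radius for large, connected and randomized Krause systems with lagged interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the opinion dynamics of Gianfelice and Scola each agent averages the current opinions of peers who are selected according to their opinions one step earlier. Consensus was known when the confidence radius exceeds the initial spread of the opinions. We show that, for equal weights and large populations, the lag and a small amount of randomness remove this restriction in every dimension. Draw the opinions from any law with compact connected support, and let an arbitrarily small fraction of the agents make, once, an arbitrarily small random move with a density. Then the mean-field evolution reaches consensus geometrically fast, however small the radius. If the link probability is continuous, so does the system of $N$ agents, with probability tending to one. In the variant where each agent polls a fixed number $m\geq3$ of peers no perturbation is needed: consensus has probability tending to one whenever the confidence graph on the support of the initial law is connected, and on the line only then. An example shows that the mean-field evolution can stay polarized if either the lag or the perturbation is removed. The proofs rest on the decoupling of the opinions held at even and at odd times.
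\end{abstract}

\tableofcontents

\begin{description}
\item[AMS subject classification:] {\small 91D30, 60J20, 60K35.}
\item[Keywords and phrases:] {\small Bounded confidence, Krause model, delay, consensus, mean-field limit, Doeblin condition, common information.}
\end{description}

\section{Introduction, notations and results}

In the bounded confidence model of Krause \cite{Kr}, \cite{HK} each agent moves to the mean of the opinions lying within distance $R$ of its own. Its best known feature is fragmentation. In simulations, a population spread over a long interval splits into clusters which stop communicating \cite{BHT}. Consensus can provably fail even for a continuum of agents with a positive density on an interval \cite{WH}. The consensus problem asks for conditions on the initial state that exclude such a splitting.

Gianfelice and Scola \cite{GS} studied a version of the model in which each directed channel is open with a probability $p$ depending on the distance between two opinions. They proved consensus for the finite system when $p$ is positive at the initial diameter, and for the mean-field limit when $p$ has full support. In both cases essentially every agent can hear every other from the start. The consensus theorems for models with time delay in \cite{CPP}, \cite{Ha} and \cite{CHP} likewise assume an everywhere positive influence function. For a short radius, agreement has been obtained by adding a mechanism to the dynamics. In \cite{LMW} a control preserves the connectivity of the interaction graph. In \cite{SCH} a persistent additive noise moves the clusters until they meet, which gives approximate consensus.

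This paper starts from another feature of the model of \cite{GS}: the channels used at time $t$ are drawn from the opinions at time $t-1$. We show that this lag changes the long-time behaviour of the system.

In a large population, the new opinion of an agent is determined by the peers it listens to. So $X_v(t+1)$ is a function of $X_v(t-1)$, and each agent follows two trajectories, one at even times and one at odd times. They may end in different clusters. Such an agent then commutes between the two clusters and pulls them together. That a few agents lying between two clusters can merge them was observed in \cite{BHT}, but this requires a distance smaller than $2R$. Commuting agents act at any distance.

Our proof does not track the clusters. In the mean-field limit, all odd opinions are measurable w.r.t.\ one fixed $\sigma$-algebra and all even opinions w.r.t.\ another. An isoperimetric inequality between these two $\sigma$-algebras is a property of the initial law, and it holds unchanged at all later times. It takes the place of the usual assumption that the interaction graph stays connected.

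The rest of this section fixes the notation and states the results. Section 2 reduces the finite system to its limit, and Section 3 analyses the limit.

\subsection{Notations}

Opinions belong to a compact convex set $K\subset\mathbb{R}^d$ of diameter $\ell$. The function $p:[0,\infty)\to[0,1]$ is non-increasing and right-continuous, with $p(0)=1$. Thus $\{p>0\}=[0,R)$ for some \emph{confidence radius} $R\in(0,\infty]$. Krause's kernel is $p=\mathbf{1}_{[0,R)}$. We fix $r>0$ with $p(r)\geq1/2$, and a partition of $K$ into Borel sets $K_1,\dots,K_L$ of diameter at most $r$.

A set $S\subseteq K$ is \emph{$R$-connected} if any two of its points are joined by a finite chain in $S$ with steps shorter than $R$. Connected sets are $R$-connected for every $R$.

Let $\mu$ be a probability measure on $K^2$, with marginals $\mu^{(1)},\mu^{(2)}$. We set
\begin{gather*}
D_\mu(x):=\int p(|x-x'|)\,\mu^{(1)}(dx'),\\
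Q_\mu(x,B):=\frac{1}{D_\mu(x)}\int_{K\times B}p(|x-x'|)\,\mu(dx',dy),\qquad
\theta_\mu(x):=\int y\,Q_\mu(x,dy).
\end{gather*}
Note that $D_\mu>0$ on $\supp\mu^{(1)}$. Where $D_\mu(x)=0$ we put $Q_\mu(x,\cdot):=\mu^{(2)}$. Denoting by $\mathfrak{d}$ the Wasserstein distance of order one, let
\[
\Delta(\nu,\mu):=\mathfrak{d}(\nu,\mu)+\sup_{z\in\supp\nu}\operatorname{dist}(z,\supp\mu).
\]

\subsection{Description of the model and results}

\subsubsection{Beliefs and communication channels dynamics}

There are $N$ agents. Agent $v$ has opinion $X_v(t)\in K$, $t\geq-1$, and state $Z_v(t):=(X_v(t-1),X_v(t))$. Let $\mu^N_t$ be the empirical measure of the states, $\fF_t:=\sigma(X(s),s\leq t)$ and $W(t):=\max_{u,v}|X_u(t)-X_v(t)|$. For $t\geq0$ put
\[
p_{u,v}(t):=p(|X_u(t-1)-X_v(t-1)|),\quad n_v(t):=\sum_u p_{u,v}(t),\quad q^t_v(u):=\frac{p_{u,v}(t)}{n_v(t)}.
\]

\paragraph{Independent channels.} This is the model of \cite{GS} with all confidence weights equal to one. Given $\fF_t$, the $\omega_{u,v}(t)$ are independent Bernoulli variables with parameters $p_{u,v}(t)$, and
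\begin{equation}\label{ind}
X_v(t+1):=\frac{\sum_u\omega_{u,v}(t)X_u(t)}{\sum_u\omega_{u,v}(t)}.
\end{equation}

\paragraph{Polling.} In this variant the number of channels per agent is a fixed integer $m$. Given $\fF_t$, the indices $J_{v,i}$, $v\leq N$, $i\leq m$, are independent, $J_{v,i}$ has law $q^t_v$, and
\begin{equation}\label{poll}
X_v(t+1):=\frac1m\sum_{i=1}^m X_{J_{v,i}}(t).
\end{equation}
Here an agent counts its own current opinion only if it happens to poll itself. Unlagged models with meetings of a fixed size were considered in \cite{ULH}.

In both cases the convex hull of the opinions is non-increasing for $t\geq0$. The system \emph{reaches consensus} if $W(t)\to0$, in which case all opinions have a common limit.

\subsubsection{Results for the finite system}

The following condition on the initial law does not involve $p$.

\begin{definition}
A pair $(\cA,\cB)$ of sub-$\sigma$-algebras of a probability space is \emph{linked} if:
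\begin{itemize}
\item[(L1)] $A\in\cA$, $B\in\cB$ and $\PP(A\triangle B)=0$ imply $\PP(A)\in\{0,1\}$;
\item[(L2)] there is $\delta\in(0,1/2]$ such that $\PP(B|\cA)\geq\delta$ a.s.\ for every $B\in\cB$ with $\PP(B)\geq1-\delta$.
\end{itemize}
A law $\mu$ on $K^2$ is linked if the $\sigma$-algebras of the first and of the second coordinate, in this order, form a linked pair.
\end{definition}

Condition (L1) is the absence of common information in the sense of G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{Wi}, while (L2) is a form of Doeblin's condition \cite{MT}. Both clearly hold if $\mu\geq\varepsilon\,\mu^{(1)}\otimes\mu^{(2)}$ for some $\varepsilon>0$, so linked laws are dense in total variation.

\begin{theorem}\label{finite}
Let $p$ be continuous and $\mu$ linked. There are $\delta_0,a,C>0$, $\gamma\in(0,1)$ and $x_\infty\in K$, depending only on $K,p,\mu$, with the following property. For every $N$ and every initial configuration with $\Delta(\mu^N_0,\mu)\leq\delta_0$, the system (\ref{ind}) satisfies
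\[
\PP\{\text{consensus}\}\geq1-Ce^{-aN},\qquad \EE[W(t)]\leq C\left(\gamma^t+e^{-aN}\right),\quad t\geq0.
\]
If $\Delta(\mu^N_0,\mu)\to0$ in probability as $N\to\infty$, the consensus value tends to $x_\infty$ in probability.
\end{theorem}

\begin{corollary}\label{cor}
Let $p$ be continuous and let $\lambda$ be a law on $\mathbb{R}^d$ with compact connected support. In each of the following cases the system (\ref{ind}) reaches consensus with probability tending to one as $N\to\infty$.
\begin{itemize}
\item[(a)] The $X_v(-1)$ are i.i.d.\ with law $\lambda$ and $X_v(0)=X_v(-1)+\zeta_v$. The $\zeta_v$ are bounded, i.i.d., independent of $X(-1)$, and their law is not singular w.r.t.\ Lebesgue measure.
\item[(b)] The law $\lambda$ has a density and the chain is started, as in \cite{GS}, from a pair $(X(0),\omega(0))$. The $X_v(0)$ are i.i.d.\ with law $\lambda$. Given them, the channels $(u,v)$, $u\neq v$, are initially open independently with probability $\varepsilon p(|X_u(0)-X_v(0)|)/N$, for a fixed $\varepsilon>0$.
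\end{itemize}
\end{corollary}

In (a) the perturbation may vanish with probability $1-\varepsilon$ and be uniform on a ball of radius $\varepsilon$ otherwise. The numbers $\varepsilon$ and $R$ can be arbitrarily small, independently of each other.

Polling supplies its own randomness, and on the line the consensus problem then has an exact answer.

\begin{theorem}\label{polling}
Let $m\geq3$ and let $X_v(-1)=X_v(0)$ be i.i.d.\ with an arbitrary law $\lambda$ on $K$. The function $p$ need not be continuous.
\begin{itemize}
\item[(i)] If $\supp\lambda$ is $R$-connected, the system (\ref{poll}) reaches consensus with probability tending to one as $N\to\infty$. Moreover, there is a deterministic $x_\infty\in K$ such that, for every $\varepsilon>0$,
\[
\PP\Big\{\max_v|X_v(t)-x_\infty|\leq\varepsilon\ \text{ for all }t\geq3\log\log N\Big\}\longrightarrow1.
\]
\item[(ii)] If $d=1$ and $\supp\lambda$ is not $R$-connected, the probability of consensus tends to zero.
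\end{itemize}
\end{theorem}

\subsubsection{Results for the very large system}

Let $\xi_t$ be the opinion of a typical agent and $\mu_t$ the law of $(\xi_{t-1},\xi_t)$. The limit of (\ref{ind}) is
\begin{equation}\label{mf}
\xi_{t+1}=\theta_{\mu_t}(\xi_{t-1}),\qquad t\geq0.
\end{equation}
Two steps of (\ref{mf}) make one step of the monokinetic-type evolution of \cite{GS} with unit weights. The limit of (\ref{poll}) is
\begin{equation}\label{mfp}
\xi_{t+1}=\Phi_t(\xi_{t-1},U_{t+1}),\qquad t\geq0.
\end{equation}
Here $U_1,U_2,\dots$ are i.i.d.\ uniform variables independent of $(\xi_{-1},\xi_0)$. The Borel map $\Phi_t$ is such that $\Phi_t(x,U_1)$ is distributed as the mean of $m$ independent samples from $Q_{\mu_t}(x,\cdot)$.

\begin{theorem}\label{limit}
The following statements hold for any $p$, continuous or not.
\begin{itemize}
\item[(i)] If $\mu_0$ is linked, there are $x_\infty\in K$, $C>0$ and $\gamma\in(0,1)$ such that the solution of (\ref{mf}) satisfies $|\xi_t-x_\infty|\leq C\gamma^t$ a.s.\ for all $t\geq0$.
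\item[(ii)] If $m\geq2$ and $\xi_{-1}=\xi_0$ has a law $\lambda$ with $R$-connected support, there are $x_\infty\in K$, $C>0$ and $\gamma\in(0,1)$ such that the solution of (\ref{mfp}) satisfies
\[
\EE|\xi_t-x_\infty|^2+\sup_x\int|y-x_\infty|^2\,Q_{\mu_t}(x,dy)\leq C\gamma^t,\qquad t\geq0.
\]
\end{itemize}
\end{theorem}

In (i), neither the lag nor the hypothesis on $\mu_0$ can be dropped.

\begin{proposition}\label{sharp}
Let $K=[-1,1]$ and $p(s)=(1-2s/3)_+$. Let $\xi_0$ be symmetric, with $\PP\{|\xi_0|<s\}\leq s/1000$ for $0<s\leq0.95$. Consider either (\ref{mf}) with $\xi_{-1}=\xi_0$, or the unlagged evolution, in which the weights are computed from $\xi_t$. Then, for all $t\geq0$, $\xi_t\geq0.9$ on $\{\xi_0\geq0.95\}$ and $\xi_t\leq-0.9$ on $\{\xi_0\leq-0.95\}$.
\end{proposition}

For example, let $\lambda$ have an even positive density on $[-0.99,0.99]$, at most $1/2000$ on $[-0.96,0.96]$, and perturb it as in Corollary \ref{cor}(a) with $\zeta$ uniform on $[-0.01,0.01]$. The limit evolution reaches consensus. It stays polarized forever if we remove the lag, and also if we remove the perturbation.

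One natural case is not settled here: the finite system (\ref{ind}) started exactly from $X(-1)=X(0)$. The noise of the channels is then of order $N^{-1/2}$, and Proposition \ref{sharp} shows that consensus cannot be deduced from the limit evolution. Unequal confidence weights are not treated either.

\section{Finite system evolution}

This section uses Theorem \ref{limit} and Lemma \ref{crit}. Their proofs, given in Section 3, do not depend on it.

\subsection{Emergence of consensus with independent channels}

Let $\mu^+$ be the image of $\mu$ under $(x,y)\mapsto(y,\theta_\mu(x))$, so that $\mu_{t+1}=\mu_t^+$ for (\ref{mf}). The next lemma is a version of the mean-field limit of \cite{GS}. It allows $p$ to vanish and it controls every agent.

\begin{lemma}\label{step}
Let $p$ be continuous. For every law $\mu$ on $K^2$ and every $\varepsilon>0$ there are $\varepsilon',a,C>0$ such that, for all $N$ and $t$,
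\[
\PP\left\{\Delta(\mu^N_{t+1},\mu^+)>\varepsilon\,\middle|\,\fF_t\right\}\leq Ce^{-aN}\quad\text{on }\left\{\Delta(\mu^N_t,\mu)\leq\varepsilon'\right\}.
\]
\end{lemma}

\begin{proof}
The function $D_\mu$ is continuous, so $D_\mu\geq2b>0$ on a closed neighbourhood $O$ of $\supp\mu^{(1)}$ in $K$, and $\theta_\mu$ is continuous on $O$. Extend $\theta_\mu|_O$ to a continuous map $\bar\theta:K\to K$ and put $\Psi(x,y):=(y,\bar\theta(x))$. Then $\Psi_\#\mu=\mu^+$ and $\Psi(\supp\mu)=\supp\mu^+$.

Let $\Delta(\nu,\mu)\to0$. By the uniform continuity of $\Psi$, $\Delta(\Psi_\#\nu,\mu^+)\to0$. By that of $p$, $D_\nu\to D_\mu$ and $D_\nu\theta_\nu\to D_\mu\theta_\mu$ uniformly on $K$. We can therefore choose $\varepsilon'$ so that $\Delta(\nu,\mu)\leq\varepsilon'$ implies
\[
\supp\nu^{(1)}\subseteq O,\quad \inf_O D_\nu\geq b,\quad \sup_O|\theta_\nu-\bar\theta|\leq\frac\varepsilon8,\quad \Delta(\Psi_\#\nu,\mu^+)\leq\frac\varepsilon2.
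\]

Take $\nu=\mu^N_t$ and $x_v=X_v(t-1)$. Given $\fF_t$, the numerator and the denominator of (\ref{ind}) are sums of $N$ bounded independent terms, with means $ND_\nu(x_v)\theta_\nu(x_v)$ and $ND_\nu(x_v)\geq bN$. By Hoeffding's inequality and a union bound, $|X_v(t+1)-\theta_\nu(x_v)|\leq\varepsilon/8$ for all $v$, except with probability $Ce^{-aN}$. In that case $\mu^N_{t+1}$ is obtained from $\Psi_\#\nu$ by moving each of its $N$ points by at most $\varepsilon/4$. This changes $\Delta(\cdot,\mu^+)$ by at most $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $x_\infty$ be given by Theorem \ref{limit}(i) with $\mu_0=\mu$. Given $\varepsilon>0$, choose $T$ with $|\xi_T-x_\infty|\leq\varepsilon$ a.s. Applying Lemma \ref{step} to $\mu_{T-1},\dots,\mu_0$ in turn, we find $\delta_0,a,C>0$ such that $\Delta(\mu^N_0,\mu)\leq\delta_0$ implies
\begin{equation}\label{near}
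\PP\Big\{\max_v|X_v(T)-x_\infty|\leq2\varepsilon\Big\}\geq1-Ce^{-aN}.
\end{equation}

Take $\varepsilon=r/4$. On the event in (\ref{near}), $W(t)\leq r$ for $t\geq T$, so $p_{u,v}(t)\geq1/2$ for $t\geq T+1$. Given $\fF_t$, the number $\sum_u\omega_{u,v}(t)\omega_{u,v'}(t)$ of peers common to $v$ and $v'$ has mean at least $N/4$. By Hoeffding's inequality it is at least $N/8$ for all pairs, except with probability $N^2e^{-N/32}$. Each common peer has weight at least $1/N$ in both averages, so in that case $W(t+1)\leq\frac78W(t)$.

Hence, for $N$ larger than an absolute constant and on the event in (\ref{near}),
\[
\EE[W(t+1)|\fF_t]\leq\tfrac{15}{16}W(t),\qquad t\geq T+1.
\]
Since $W$ is non-increasing and bounded by $\ell$, both estimates of the theorem follow after enlarging $C$. The last assertion follows from (\ref{near}) with $\varepsilon$ arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
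Take $K$ large enough to contain all the opinions. It suffices to find a linked law to which the initial empirical measure converges in probability in the sense of $\Delta$.

(a) Let $\mu$ be the law of $Z_1(0)$. The states are i.i.d., so $\Delta(\mu^N_0,\mu)\to0$ a.s. Let $\nu_x$ be the translate by $x$ of the absolutely continuous part of the law of $\zeta_1$. Translations are continuous in $L^1$, so $\mu$ is linked by Lemma \ref{crit}.

(b) We shift time and use $(X(0),X(1))$ as the initial configuration. Let $\xi$ have law $\lambda$. Given $\xi=x$, let $y_1,\dots,y_k$ be the points of a Poisson process of intensity $\varepsilon p(|x-y|)\lambda(dy)$. Let $\mu$ be the law of
\[
\Big(\xi,\ \frac{\xi+y_1+\dots+y_k}{k+1}\Big).
\]
By the Poisson approximation of the binomial law, $(Z_1(1),Z_2(1))$ converges in law to $\mu\otimes\mu$. By exchangeability, $\mathfrak{d}(\mu^N_1,\mu)\to0$ in probability. Each $Z_v(1)$ has the displayed form with $\xi,y_i\in\supp\lambda$ and $|\xi-y_i|<R$, so it lies in $\supp\mu$. Thus $\Delta(\mu^N_1,\mu)\to0$ in probability.

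Keeping only the case $k=1$, we see that the conditional law of the second coordinate given $\xi=x$ dominates
\[
\nu_x(dz):=\varepsilon e^{-\varepsilon}2^d\,p(2|z-x|)\,g(2z-x)\,dz,
\]
where $g$ is the density of $\lambda$. This measure is non-zero for $x\in\supp\lambda$ and is continuous in $x$ in total variation. So Lemma \ref{crit} applies again.
\end{proof}

\subsection{Emergence of consensus with polling}

Here $\mu_t$ refers to (\ref{mfp}), with $\xi_{-1}=\xi_0$ of law $\lambda$. At any fixed time a positive fraction of the agents may still be far from $x_\infty$. We must show that none of them is left behind.

\subsubsection{Approximation at fixed times}

The first lemma follows the method of interaction graphs \cite{GM}.

\begin{lemma}\label{chaos}
For fixed $t$ and $k$, the law of $(Z_1(t),\dots,Z_k(t))$ tends to $\mu_t^{\otimes k}$ in total variation. Moreover, a.s.\ $Z_v(t)\in\supp\mu_t$ for all $v$.
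\end{lemma}

\begin{proof}
Both claims hold at $t=0$. Assume them at time $t$.

Agent $v$ can draw its peers as follows. It examines i.i.d.\ uniform candidates $u$, accepts each with probability $p_{u,v}(t)$, and stops after $m$ acceptances. Fix $n$. With probability $1-O(1/N)$ the agents $1,\dots,k$ and their first $n$ candidates are all distinct. By exchangeability, the joint law of their states then tends to $\mu_t^{\otimes k(n+1)}$ in total variation.

Applied to independent states of law $\mu_t$, the same procedure returns $k$ independent states of law $\mu_{t+1}$. Since $D_{\mu_t}(\xi_{t-1})>0$ a.s., the probability $\varepsilon_n$ that it needs more than $n$ candidates for some agent tends to zero as $n\to\infty$. The total variation distance at time $t+1$ is thus at most $2\varepsilon_n+o(1)$ for every $n$, which proves the first claim.

Next, $Z_v(t+1)=(y,\frac1m\sum_iy_i)$ for some $(x,y),(x_i,y_i)\in\supp\mu_t$ with $|x-x_i|<R$. These strict inequalities persist on small neighbourhoods of the points, and the neighbourhoods have positive $\mu_t$-measure. So every neighbourhood of $Z_v(t+1)$ has positive $\mu_{t+1}$-measure.
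\end{proof}

Until the proof of Theorem \ref{polling}(ii), $\supp\lambda$ is $R$-connected and $x_\infty$ is given by Theorem \ref{limit}(ii).

\begin{lemma}\label{entry}
For every $\beta>0$ there is a time $t_0$, independent of $N$, such that
\[
\PP\Big\{\max_v\sum_uq^{t_0}_v(u)\,e^{\beta|X_u(t_0)-x_\infty|}\leq2\Big\}\longrightarrow1.
\]
\end{lemma}

\begin{proof}
Let $\varphi(y):=e^{\beta|y-x_\infty|}$. By Theorem \ref{limit}(ii) there is $T$ such that $\int\varphi(y)\,Q_{\mu_T}(x,dy)\leq5/4$ for all $x$. We take $t_0=T+1$. For any bounded measurable $g$, expanding the square and using Lemma \ref{chaos} with $k=3$ gives
\begin{equation}\label{lln}
\frac1N\sum_ug(Z_1(T),Z_u(T))-\int g(Z_1(T),z)\,\mu_T(dz)\longrightarrow0\quad\text{in }L^2.
\end{equation}

Call $v$ \emph{good} if $\sum_uq^T_v(u)\varphi(X_u(T))\leq4/3$. Apply (\ref{lln}) to the numerator and to the denominator of this average. Since $D_{\mu_T}(\xi_{T-1})>0$ a.s., agent $1$ is good with probability tending to one. Hence the fraction of agents that are not good tends to zero in probability. For a good $v$, convexity gives $\EE[\varphi(X_v(T+1))|\fF_T]\leq4/3$.

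Cover $\supp\mu_T^{(2)}$ by finitely many open balls of diameter $r$ centred in it. Each has positive measure, and by Lemma \ref{chaos} together they contain all the $X_v(T)$. By (\ref{lln}) there is $b>0$ such that, with probability tending to one, each ball contains at least $2bN$ of these opinions. Then $q^{T+1}_v(u)\leq1/(bN)$ for all $u,v$.

The weights $q^{T+1}_v(u)$ are $\fF_T$-measurable. So, on an event of $\fF_T$ whose probability tends to one, every sum $\sum_uq^{T+1}_v(u)\varphi(X_u(T+1))$ has conditional mean at most $3/2$. Its terms are conditionally independent and bounded by $e^{\beta\ell}/(bN)$. Hoeffding's inequality and a union bound over $v$ conclude the proof.
\end{proof}

\subsubsection{Absorption of the last agents}

At later times some agents may have very few potential peers. The lag helps a second time here: the weights are fixed before the opinions that they average are drawn. We will only need the deterministic bound
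\begin{equation}\label{deg}
\sum_v\sum_uq^t_v(u)^2\leq\sum_v\frac1{n_v(t)}\leq2L.
\end{equation}
It holds because, if $K_j$ contains $n$ opinions at time $t-1$, each of their holders has $n_v(t)\geq n/2$.

\medskip
\begin{proof}[Proof of Theorem \ref{polling}]
(i) Fix $\varepsilon>0$ and $M\geq1$. For $\beta>0$ and $k\geq0$ put
\[
\beta_k:=\beta\left(\frac m2\right)^k,\qquad \rho_k:=\frac{\log2}{\beta}+\sum_{j=1}^k\frac{\log(1+Mj)}{\beta_j}.
\]
Since $m\geq3$, we can choose $\beta\geq1/\varepsilon$ so that $\rho_k\leq\varepsilon/2$ for all $k$. Take $t_0$ from Lemma \ref{entry}, set $t_k:=t_0+k$ and consider the events
\[
G_k:=\Big\{\max_v\sum_uq^{t_k}_v(u)\,e^{\beta_k(|X_u(t_k)-x_\infty|-\rho_k)}\leq1\Big\}\in\fF_{t_k}.
\]
By Lemma \ref{entry}, $\PP(G_0)\to1$.

Let $\psi_u:=\exp\{\beta_{k+1}(|X_u(t_{k+1})-x_\infty|-\rho_k)\}$. As $2\beta_{k+1}=m\beta_k$, (\ref{poll}) and the triangle inequality give
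\[
\psi_u^2\leq\prod_{i=1}^m\exp\left\{\beta_k\left(|X_{J_{u,i}}(t_k)-x_\infty|-\rho_k\right)\right\}.
\]
The factors are independent given $\fF_{t_k}$, so
\begin{equation}\label{second}
\EE[\psi_u^2|\fF_{t_k}]\leq1\quad\text{on }G_k.
\end{equation}

Given $\fF_{t_k}$, the $\psi_u$ are independent and the weights $q^{t_{k+1}}_v(u)$ are constants. On $G_k$ the sum $\sum_uq^{t_{k+1}}_v(u)\psi_u$ therefore has conditional mean at most $1$ and conditional variance at most $\sum_uq^{t_{k+1}}_v(u)^2$. The event $G_{k+1}$ says exactly that all these sums are at most $1+M(k+1)$. By Chebyshev's inequality and (\ref{deg}),
\[
\PP(G_k\setminus G_{k+1})\leq\frac{2L}{M^2(k+1)^2}.
\]
Hence $\PP(G_k^c)\leq\PP(G_0^c)+4L/M^2$ for every $k$.

Now take $k=\lceil\log\log N/\log(3/2)\rceil$, so that $\varepsilon\beta_{k+1}\geq\frac32\log N$. By (\ref{second}) and Markov's inequality,
\[
\PP\Big(G_k\cap\Big\{\max_u|X_u(t_{k+1})-x_\infty|>\varepsilon\Big\}\Big)\leq Ne^{-2\beta_{k+1}(\varepsilon-\rho_k)}\leq N^{-1/2}.
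\]
For large $N$ we have $t_{k+1}\leq3\log\log N$, and a ball containing all the opinions contains them forever. So the event displayed in the theorem fails with probability at most $4L/M^2+o(1)$. Since $M$ is arbitrary, this probability tends to zero.

Finally take $\varepsilon=r/2$. On that event, eventually $q^t_v(u)\geq1/(2N)$ for all $u,v$. At each such step, with conditional probability at least $(2N)^{-mN}$, everybody polls only agent $1$. This a.s.\ happens at some time, and from then on all opinions coincide.

(ii) A compact subset of the line which is not $R$-connected has a gap $(a,b)$ with $b-a\geq R$ and with points of the set on both sides. With probability tending to one there are agents on both sides. By induction on $t$ the two groups never poll each other, and they stay in $(-\infty,a]$ and in $[b,\infty)$.
\end{proof}

\section{Very large system evolution}

\subsection{Linked pairs}

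The isoperimetric inequality that we need is related to the classical fact that a Doeblin chain has finitely many ergodic classes. We give a direct proof.

\begin{lemma}\label{iso}
Let $(\cA,\cB)$ be linked, with $\delta$ as in (L2). There is $h>0$ such that $\PP(A\triangle B)\geq h$ whenever $A\in\cA$, $B\in\cB$ and at least one of them has probability in $[\delta/2,1-\delta/2]$.
\end{lemma}

\begin{proof}
Otherwise there are such pairs with $\PP(A_n\triangle B_n)\to0$. It suffices to show that $\{\mathbf{1}_{A_n}\}$ is totally bounded in $L^1$. Indeed, a limit point is then a.s.\ equal both to the indicator of an event of $\cA$ and to that of an event of $\cB$. Its mean lies in $[\delta/2,1-\delta/2]$, contradicting (L1).

Suppose that, along a subsequence, $\PP(A_n\triangle A_{n'})\geq\rho>0$ for $n\neq n'$. Fix an integer $k>2^{2/\delta}$ and take $k$ indices of the subsequence so large that
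\[
e:=\sum_{i=1}^k\PP(A_{n_i}\triangle B_{n_i})<\min\left\{\frac\delta2,\frac{\rho\delta}{2^k}\right\}.
\]
Intersecting the $A_{n_i}$ or their complements gives a partition into $2^k$ cells. To each cell $A$ corresponds a cell $B$ formed in the same way from the $B_{n_i}$, and $\PP(A\triangle B)\leq e$.

If $\PP(A)\leq\delta/2$, then $\PP(B)\leq\delta$, and (L2) applied to $B^c$ gives $\delta\,\PP(A)\leq\PP(A\setminus B)\leq e$. These small cells therefore have total probability at most $2^ke/\delta<\rho$. There are fewer than $2/\delta$ other cells, so two of the $k$ sets $A_{n_i}$ contain exactly the same ones. These two sets differ by less than $\rho$, a contradiction.
\end{proof}

The next criterion uses a continuous minorant, as in the theory of T-chains \cite{MT}.

\begin{lemma}\label{crit}
Let $\mu$ be a law on $K^2$ such that $S:=\supp\mu^{(1)}$ is connected. Assume that $\mu(dx,dy)\geq\mu^{(1)}(dx)\nu_x(dy)$, where the $\nu_x$, $x\in S$, are non-zero finite measures depending continuously on $x$ in total variation. Then $\mu$ is linked.
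\end{lemma}

\begin{proof}
Suppose that $\mu(A\times B^c)=\mu(A^c\times B)=0$. Then $\nu_x(B^c)=0$ for a.e.\ $x\in A$ and $\nu_x(B)=0$ for a.e.\ $x\in A^c$. The sets $\{x:\nu_x(B^c)=0\}$ and $\{x:\nu_x(B)=0\}$ are closed and disjoint. Their union has full measure, hence it is $S$. So one of them is empty, and $\mu^{(1)}(A)\in\{0,1\}$. This proves (L1).

If $\mu^{(2)}(B)=0$, the continuous function $x\mapsto\nu_x(B)$ vanishes a.e., hence on $S$. Thus $\nu_x\ll\mu^{(2)}$ for all $x\in S$. If (L2) failed, there would be sets $B_n$ and points $x_n\to x$ in $S$ with $\mu^{(2)}(B_n^c)\to0$ and $\nu_{x_n}(B_n)\to0$. Then $\nu_x(B_n^c)\to0$ and $\nu_x(B_n)\to0$, which is impossible since $\nu_x\neq0$.
\end{proof}

For polling, the first two steps create a linked pair.

\begin{lemma}\label{birth}
In (\ref{mfp}) let $\xi_{-1}=\xi_0$ have a law $\lambda$ whose support $S$ is $R$-connected. Then the $\sigma$-algebras
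\[
\cA:=\sigma(\xi_1,U_3,U_5,\dots),\qquad\cB:=\sigma(\xi_2,U_4,U_6,\dots)
\]
form a linked pair.
\end{lemma}

\begin{proof}
Take $s_0\in(0,R)$ and a finite $s_0$-net in $S$, and join its points by chains in $S$ with steps shorter than $R$. We obtain a finite set which is connected by steps of length at most $s_1$, for some $s_1\in[s_0,R)$. Choose $\rho>0$ with $s_1+2\rho<R$. Enlarge the set to $\{y_1,\dots,y_n\}\subseteq S$, so that the open balls $O_i$ of centre $y_i$ and radius $\rho$ cover $S$. Write $i\sim j$ if $|y_i-y_j|\leq s_1$. This relation is reflexive and its graph is connected. Put
\[
b:=\min_i\lambda(O_i)>0,\qquad a:=\left(b\,p(s_1+2\rho)\right)^m>0.
\]

Given $\xi_0=x$, the two sequences generating $\cA$ and $\cB$ are independent. Call their laws $\pi_x$ and $\pi'_x$. If $x\in O_i$ and $i\sim j$, then
\[
Q_{\mu_t}(x,\cdot)\geq b\,p(s_1+2\rho)\,\PP\{\xi_t\in\cdot\,|\,\xi_0\in O_j\},\qquad t=0,1,
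\]
because in both cases the weights are computed from $\xi_0$. Taking means of $m$ samples, we obtain probability measures $\bar\pi_j,\bar\pi'_j$ such that
\begin{equation}\label{minor}
\pi_x\geq a\bar\pi_j,\qquad\pi'_x\geq a\bar\pi'_j\qquad(x\in O_i,\ i\sim j).
\end{equation}
In particular the joint law of the two sequences dominates $a^2b\,\bar\pi_i\otimes\bar\pi'_j$ whenever $i\sim j$.

We identify events of $\cA$ and $\cB$ with sets of sequences. If $\PP(A\triangle B)=0$, this domination forces $\bar\pi_i(A)=\bar\pi'_j(B)\in\{0,1\}$ for $i\sim j$. By connectedness all these numbers coincide, and passing to complements we may assume that they equal $1$. Then $\pi_x(A)\geq a$ on $S$. Since $\pi_x(A)\pi'_x(B^c)=0$ for a.e.\ $x$, we get $\PP(B)=1$. This proves (L1).

By (\ref{minor}), $\PP(B^c)\geq ab\,\bar\pi'_j(B^c)$ for every $j$. So $\PP(B)\geq1-ab/2$ implies $\bar\pi'_j(B)\geq1/2$ for every $j$, and then
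\[
\PP(B\,|\,\cA\vee\sigma(\xi_0))=\pi'_{\xi_0}(B)\geq a/2.
\]
This proves (L2) with $\delta=ab/2$.
\end{proof}

\subsection{Asymptotic limit as $t\to\infty$}

Both parts of Theorem \ref{limit} follow from the next estimate.

\begin{proposition}\label{contr}
Let $(\cA,\cB)$ be linked, and put $\cG_t:=\cA$ for odd $t$ and $\cG_t:=\cB$ for even $t$. Let $\xi_t$, $t\geq t_0-1$, and $Y_t$, $t\geq t_0$, be $K$-valued and $\cG_t$-measurable. Assume that a.s.
\begin{equation}\label{rec}
Y_{t+1}=\left.\frac{\EE\left[p(|x-\xi_{t-1}|)\,Y_t\right]}{\EE\left[p(|x-\xi_{t-1}|)\right]}\right|_{x=\xi_{t-1}},\qquad t\geq t_0.
\end{equation}
With $\delta$ and $h$ as in Lemma \ref{iso}, set
\[
\eta:=\frac{h\wedge\delta}{4L},\qquad n:=\lceil1/h\rceil+2,\qquad\kappa:=\frac\delta2\left(\frac\eta2\right)^{n-1}.
\]
Then there is $x_\infty\in K$ such that $|Y_t-x_\infty|\leq\ell\,(1-\kappa)^{\lfloor(t-t_0)/n\rfloor}$ a.s.\ for all $t\geq t_0$.
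\end{proposition}

\begin{proof}
Let $H_t$ be the convex hull of the support of the law of $Y_t$. By (\ref{rec}), $H_{t+1}\subseteq H_t$. We show that, for $s\geq t_0$ and any unit vector $e$, the width of $H_{s+n}$ in the direction $e$ is at most $1-\kappa$ times that of $H_s$. The diameter is the largest width, so the claim follows with $\{x_\infty\}=\bigcap_tH_t$.

We may assume that the width of $H_s$ is positive. Choose real numbers $c_0,c_1$ such that $f_t:=c_0+c_1\langle e,Y_t\rangle$ satisfies
\[
\operatorname{ess\,inf}f_s=0,\qquad\operatorname{ess\,sup}f_s=1,\qquad\PP\{f_s\geq1/2\}\geq1/2.
\]
For $t\geq s$ the $f_t$ obey (\ref{rec}) and take values in $[0,1]$. We have to prove that $f_{s+n}\geq\kappa$ a.s.

Let $E_s:=\{f_s\geq1/2\}$. Given $E_t$, let $E_{t+1}$ be the union of those events $\{\xi_{t-1}\in K_j\}$ whose intersection with $E_t$ has probability at least $\eta$. Since $\cG_{t-1}=\cG_{t+1}$, for all $t\geq s$ we have
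\begin{equation}\label{loss}
E_t\in\cG_t,\qquad\PP(E_t\setminus E_{t+1})\leq L\eta=\frac{h\wedge\delta}4.
\end{equation}
In (\ref{rec}) the denominator is at most $1$, and the weight is at least $1/2$ when $x$ and $\xi_{t-1}$ lie in the same $K_j$. Hence, by induction,
\begin{equation}\label{level}
f_t\geq\frac12\left(\frac\eta2\right)^{t-s}\quad\text{a.s.\ on }E_t.
\end{equation}

One of $E_t,E_{t+1}$ belongs to $\cA$ and the other to $\cB$. So, as long as $1/2\leq\PP(E_t)\leq1-\delta/2$, Lemma \ref{iso} and (\ref{loss}) give
\[
\PP(E_{t+1})-\PP(E_t)=\PP(E_t\triangle E_{t+1})-2\,\PP(E_t\setminus E_{t+1})\geq\frac h2.
\]
Therefore $\PP(E_t)>1-\delta/2$ for some $t\leq s+\lceil1/h\rceil$. If this time is odd we take one more step and use (\ref{loss}). In either case we find an even $t\leq s+n-1$ with $\PP(E_t)\geq1-\delta$.

For this $t$ we have $E_t\in\cB$, so (L2) and (\ref{level}) give $\EE[f_t|\cA]\geq\kappa$ a.s. The weights $p(|x-\xi_{t-1}|)$ are $\cA$-measurable, so we may replace $f_t$ by $\EE[f_t|\cA]$ in (\ref{rec}). Thus $f_{t+1}\geq\kappa$ a.s., however small the denominator is. By (\ref{rec}) this bound persists up to time $s+n$.
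\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
(i) Let $\cA=\sigma(\xi_{-1})$ and $\cB=\sigma(\xi_0)$. By (\ref{mf}), $\xi_t$ is $\cG_t$-measurable for all $t$. Apply Proposition \ref{contr} with $Y_t=\xi_t$ and $t_0=0$.

(ii) Take $\cA,\cB$ from Lemma \ref{birth} and put $Y_{t+1}:=\theta_{\mu_t}(\xi_{t-1})$. By (\ref{mfp}), $\xi_t$ is $\cG_t$-measurable for $t\geq1$, and so is $Y_t$ for $t\geq3$. Since $U_t$ is independent of $(\xi_{t-2},\xi_{t-1})$, we have $\EE[\xi_t|\xi_{t-2},\xi_{t-1}]=Y_t$. Hence $\xi_t$ can be replaced by $Y_t$ in the expectation defining $\theta_{\mu_t}$, which gives (\ref{rec}). By Proposition \ref{contr} with $t_0=3$, $|Y_t-x_\infty|^2\leq C\gamma^t$ a.s.\ for some $\gamma<1$.

Let $s_t:=\sup_x\int|y-x_\infty|^2Q_{\mu_t}(x,dy)$. Averaging $m$ independent samples divides the variance by $m$, so
\[
\EE\left[|\xi_{t+1}-x_\infty|^2\,\middle|\,\xi_{t-1},\xi_t\right]\leq C\gamma^{t+1}+\frac{s_t}m\quad\text{a.s.}
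\]
Now $Q_{\mu_{t+1}}(x,\cdot)$ is the law of $\xi_{t+1}$ under a weight depending only on $\xi_t$. So the right-hand side bounds both $s_{t+1}$ and $\EE|\xi_{t+1}-x_\infty|^2$. As $m\geq2$, both decay geometrically.
\end{proof}

\begin{remark}
Proposition \ref{contr} uses neither symmetry nor monotonicity of the weights. Theorem \ref{limit}(i) therefore holds, with the same $C$ and $\gamma$, for any time-dependent Borel weights $w_t(x,x')\in[0,1]$ of the lagged opinions such that $w_t(x,x')\geq1/2$ for $|x-x'|\leq r$.
\end{remark}

\subsection{Polarization without lag or without perturbation}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $\tau=1$ for (\ref{mf}) and $\tau=0$ for the unlagged evolution, and put $\xi_{-1}=\xi_0$ in both cases. Set $w(s):=(3/2-s)_+$, $V:=|\xi_{t-\tau}|$ and $V':=|\xi_t|$.

By induction, $\xi_t$ is an odd function of $\xi_0$ which is non-negative for $\xi_0>0$. Indeed, if this holds up to time $t$, then $\xi_{t+1}=F_t(\xi_{t-\tau})$, where $F_t$ is odd and
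\[
F_t(x)=\frac{\EE\left[\left(w(|x-V|)-w(x+V)\right)V'\right]}{\EE\left[w(|x-V|)+w(x+V)\right]},\qquad0\leq x\leq1.
\]
The integrand of the numerator is non-negative, and that of the denominator lies in $[1/2,3]$.

Suppose that the event $H:=\{V\wedge V'\geq b\}$ has probability at least $1-u$, where $0.9\leq b\leq1$ and $u\leq0.01$. For $0.6\leq x\leq1$, on $H$ we have $w(x+V)=0$ and $w(|x-V|)\geq1.1$. Thus $I:=\EE[w(|x-V|)\mathbf{1}_H]\geq1$ and
\begin{equation}\label{out}
F_t(x)\geq\frac{bI}{I+3u}\geq b-3u,\qquad0.6\leq x\leq1.
\end{equation}
For $0\leq x\leq0.6$, on $H$ the difference of the two weights is $\min\{2x,\frac32-V+x\}\geq\frac{11}6x$, and their sum is $\max\{3-2V,\frac32-V+x\}\leq1.2$. Thus
\begin{equation}\label{in}
F_t(x)\geq\frac{0.99\cdot0.9\cdot\frac{11}6}{1.23}\,x\geq1.3\,x,\qquad0\leq x\leq0.6.
\end{equation}

Let $\sigma_t:=\min\{0.95,1.1^{-t}\}$, $b_{-1}=b_0:=0.95$ and $b_{t+1}:=b_t-3\sigma_{t-1}/1000$ for $t\geq0$. Since $\sum_{t\geq-1}\sigma_t\leq12$, all the $b_t$ exceed $0.9$. We claim that, for all $t\geq-1$,
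\[
|\xi_t|\geq\min\{0.6,\,1.1^t|\xi_0|\},\qquad|\xi_t|\geq b_t\ \text{ on }\{|\xi_0|\geq\sigma_t\}.
\]
This is clear for $t=-1,0$. If it holds up to time $t$, then (\ref{out}) and (\ref{in}) apply with $b=b_t$ and $u=\sigma_{t-1}/1000$. They give the first inequality at time $t+1$, because $1.3\geq1.1^2$. On $\{|\xi_0|\geq\sigma_{t+1}\}$ we have $|\xi_{t-\tau}|\geq\min\{0.6,1.1^{-2}\}=0.6$, so (\ref{out}) gives the second one. Since $\sigma_t\leq0.95$ and signs are preserved, the proposition follows.
\end{proof}

\end{document}
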